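\documentclass[final,3p,onecolumn,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\mean}[1]{\left\langle #1 \right\rangle}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\biboptions{sort&compress}

\begin{document}

\begin{frontmatter}

\title{A comparison principle for radially decreasing states of granular gases\\ and the preparation of the Mpemba effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Constraints on the preparation of the Mpemba effect in granular gases have been derived from a two-variable closure of the kinetic equation. Here we obtain exact constraints for the full homogeneous Boltzmann--Fokker--Planck equation of inelastic hard spheres in three dimensions. We consider radially non-increasing velocity distributions with finite moments, and restitution coefficients $3-2\sqrt2\le\alpha<1$. This class of distributions is shown to be invariant under every thermostat protocol. Our main result is that the nonlinear dynamics preserves the majorization order on this class and is monotone in the protocol, with a quantitative bound for unordered data. The threshold $3-2\sqrt2\simeq0.17$ is sharp. In the same setting, one-bang protocols produce the greatest and the least state reachable at any given time, and the homogeneous cooling state bounds all freely cooling states from above. There is no kinetic Mpemba effect between steady states, and preheating never speeds up cooling. The effect requires the two aging protocols to cross. Suitable crossing protocols do produce it for every $\alpha$ in the above range, including $\alpha=1/\sqrt2$, where the first Sonine approximation rules it out.
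\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

In the Mpemba effect, the hotter of two samples overtakes the colder one while both relax under the same conditions~\cite{mpemba,teza}. The entropic approach detects the overtaking through a distance to the final state~\cite{luraz}. The kinetic approach, introduced for granular gases~\cite{lasanta}, looks for a crossing of the temperatures. Related speed-ups may come from a detour in the driving, as in precooling strategies~\cite{galraz} and Pontus--Mpemba protocols~\cite{nava}. In all these problems one wants to know when a system can reverse the order of two states, and when it cannot.

In a granular gas the effect is usually obtained by prescribing non-stationary initial states. R\'ios-Monje \emph{et al.}~\cite{source} asked which states a stochastic thermostat can actually prepare, starting from a steady state. They worked in the first Sonine approximation, which retains only the temperature and the excess kurtosis. They found that one-bang protocols extremise the kurtosis, and that it stays between its Gaussian value and its value in the homogeneous cooling state (HCS). The same closure underlies the analysis of the granular Kovacs effect~\cite{kovacs} and of optimal connections between steady states~\cite{prados}. It has no error control, however, and cannot decide whether a crossing is impossible or just small.

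Exact statements of that kind call for an order between distributions. For systems relaxing to a Gibbs state, thermomajorization has been used for this purpose~\cite{vanvu,alyuruk}. The granular gas is nonlinear, has no detailed balance, and its steady state is not known explicitly. For Maxwell models, whose collision rate does not depend on the velocities, there are comparison principles in Fourier space~\cite{bcg} and contractive metrics~\cite{bolley}. For hard spheres, the comparison principle of Ref.~\cite{gpv2} concerns the linear equation with one argument of the collision operator frozen. Steady and self-similar states of inelastic hard spheres were constructed in Refs.~\cite{gpv,mm2}, and their stability was proved near the elastic limit~\cite{mm3,mm4}. To our knowledge, no order between two solutions of the inelastic hard-sphere equation has been shown to persist.

The aim of this work is to establish such an order, far from the elastic limit and without any closure. We work in three dimensions, with radially non-increasing velocity distribution functions (VDFs) having finite moments. Say that one sample is above another if, for every $c$, it has at least as large a fraction of particles faster than $c$. Theorem~\ref{thm:main} states that a sample which starts above another, and is driven at least as strongly, remains above it forever. This holds for restitution coefficients $3-2\sqrt2\le\alpha<1$ and fails for all smaller positive ones. Above the threshold the gas is thus a monotone control system~\cite{angeli}. We deduce the exact optimality of one-bang protocols for all observables that increase with the speed, a necessary condition on the aging protocols for the Mpemba effect, and an extremal property of the HCS.

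The order itself is classical: it is majorization~\cite{marshall}, known for nonlinear diffusion equations as comparison of mass concentrations~\cite{vazquez}. The difficulty is that single inelastic collisions do not respect it. A fast particle can be brought to rest only by a sufficiently fast partner, so that speeding up the partner may produce more slow particles. We show that this effect is compensated after averaging over any radially non-increasing VDF, and that the dynamics preserves radial monotonicity. Both facts follow from an explicit formula for the distribution of the outgoing speed.

Section~\ref{sec:model} sets up the model and the order. The comparison principle is stated and proved in Section~\ref{sec:comparison}, applied to the preparation problem in Section~\ref{sec:preparation}, and discussed in Section~\ref{sec:discussion}. The calculations on the collision operator are in the appendices.

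\section{The Model}
\label{sec:model}

Consider a dilute homogeneous gas of smooth hard spheres in three dimensions, with restitution coefficient $0<\alpha<1$. We write
\begin{equation}
 \eta=\frac{1-\alpha}{2},\qquad \beta=1-\eta,\qquad \gamma=1-\eta^2=\beta(1+\eta).
\end{equation}
A collision with unit normal $n$ changes the velocities $v,w$ into $v'=v-\beta[(v-w)\cdot n]n$ and $w'=w+\beta[(v-w)\cdot n]n$. In suitable units, the VDF obeys the Boltzmann--Fokker--Planck equation~\cite{vannoije,gpv}
\begin{equation}\label{eq:BFP}
 \partial_tf=Q(f,f)+\chi(t)\Delta f,\qquad Q(f,f)=Q^+(f,f)-\nu_ff,\qquad \nu_f=|\cdot|*f,
\end{equation}
where, with $\mean{\cdot}_n$ the uniform average over $n$,
\begin{equation}
 \int Q^+(f,g)\,\varphi\,dv=2\iint f(v)g(w)\mean{|(v-w)\cdot n|\,\varphi(v')}_n dv\,dw .
\end{equation}
The thermostat intensity $\chi$ is the control. A \emph{protocol} is a non-negative, piecewise continuous, right-continuous function $\chi(t)$. By a VDF we mean a radial probability density with finite moments of all orders. Each initial VDF and each protocol determine a unique solution, continuous in time for all the norms $\|f\|_k=\int|f|(1+|v|^2)^{k/2}dv$; see \ref{app:solutions}.

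The temperature $T_f=\mean{|v|^2}_f/3$ satisfies
\begin{equation}\label{eq:T}
 \dot T_f=2\chi-\frac{\beta\eta}{6}W_f,\qquad W_f=\iint|v-w|^3f(v)f(w)\,dv\,dw .
\end{equation}
Let $D_\mu f(v)=\mu^{-3}f(v/\mu)$ be the VDF with all velocities multiplied by $\mu$. If $f(t)$ solves Eq.~\eqref{eq:BFP}, then $D_\mu f(\mu t)$ solves it with the protocol $\mu^3\chi(\mu t)$.

Let $\calP$ be the set of VDFs that are non-increasing functions of $|v|$. It contains the Maxwellians, and its elements are superpositions of the indicator functions $\ind_R$ of the balls $|v|<R$. We put $m_f(c)=\int_{|v|<c}f\,dv$ and define
\begin{equation}\label{eq:order}
 f\preceq g\quad\iff\quad m_f(c)\ge m_g(c)\ \text{ for all }c>0 .
\end{equation}
Equivalently, $\mean{\varphi}_f\le\mean{\varphi}_g$ for every non-decreasing function $\varphi$ of the speed. In particular $T_f\le T_g$. Also $W_f\le W_g$, because $|\cdot|^3*(f+g)$ is such a function. On $\calP$, the relation $f\preceq g$ means that $f$ majorizes $g$. Clearly $f\preceq D_\mu f$ for $\mu\ge1$.

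We measure the failure of the order by
\begin{equation}\label{eq:Omega}
 \Omega(f,g)=\frac23\int_0^\infty c\,[m_g(c)-m_f(c)]_+\,dc .
\end{equation}
Thus $\Omega(f,g)=0$ exactly when $f\preceq g$, and
\begin{equation}\label{eq:TOmega}
 T_f-T_g=\Omega(f,g)-\Omega(g,f)\le\Omega(f,g).
\end{equation}

Finally, let $\alpha_*=3-2\sqrt2$. The condition $\alpha\ge\alpha_*$ means $\eta\le\sqrt2-1$, and we use it in the equivalent forms
\begin{equation}\label{eq:threshold}
 (1+\eta)^2\le2,\qquad \eta(1+\eta)\le\beta,\qquad 2\eta^2\le\beta^2 .
\end{equation}

\section{Comparison principle}
\label{sec:comparison}

\begin{theorem}\label{thm:main}
(a) Let $\alpha_*\le\alpha<1$. Let $f,g$ solve Eq.~\eqref{eq:BFP} with protocols $\chi_f,\chi_g$ and initial data in $\calP$. Then $f(t),g(t)\in\calP$ for all $t\ge0$, and
\begin{equation}\label{eq:main}
 \Omega(f(t),g(t))\le e^{-\Gamma(0,t)}\,\Omega(f(0),g(0))+2\int_0^te^{-\Gamma(s,t)}\,[\chi_f(s)-\chi_g(s)]_+\,ds,
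\end{equation}
where
\begin{equation}
 \Gamma(s,t)=\frac{1-\alpha^2}{4}\int_s^t\left(\mean{|v|}_{f(t')}+\mean{|v|}_{g(t')}\right)dt'.
\end{equation}
In particular, $f(0)\preceq g(0)$ and $\chi_f\le\chi_g$ imply $f(t)\preceq g(t)$ for all $t\ge0$.

(b) Let $0<\alpha<\alpha_*$. There are $f(0)\preceq g(0)$ in $\calP$ such that, with $\chi_f=\chi_g=0$, the relation $f(t)\preceq g(t)$ fails for all small $t>0$.
\end{theorem}

\subsection{Two properties of the collision operator}

The first property concerns the gain term. It is proved in \ref{app:gain}.

\begin{lemma}\label{lem:gain}
If $\alpha_*\le\alpha<1$, then $Q^+(\ind_X,\ind_R)+Q^+(\ind_R,\ind_X)$ is radially non-increasing for all $X,R>0$.
\end{lemma}

The second concerns the net rate at which a pair with speeds $r,\rho$ feeds the ball of radius $c$,
\begin{equation}\label{eq:K}
 K_c(r,\rho)=2\mean{|(v-w)\cdot n|\,\big[\ind_c(v')+\ind_c(w')-\ind_c(v)-\ind_c(w)\big]} .
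\end{equation}
The average is over $n$ and over the directions of $v,w$, with $|v|=r$ and $|w|=\rho$. The following is proved in \ref{app:flux}.

\begin{lemma}\label{lem:flux}
Let $\calK_{c,R}(r)=\int_0^RK_c(r,\rho)\rho^2d\rho$.

(a) If $\alpha_*\le\alpha<1$, then $\calK_{c,R}$ is non-increasing on $(0,c)$ and on $(c,\infty)$, for all $c,R>0$.

(b) If $0<\alpha<\alpha_*$ and $\beta<c<1$, then $\calK_{c,1}$ is strictly increasing near $r=0$.
\end{lemma}

\subsection{Invariance of the class $\calP$}

Let $f$ be a solution with $f(0)\in\calP$. Starting from $F_0=0$, solve successively
\begin{equation}
 \partial_tF_{j+1}=\chi\Delta F_{j+1}-\nu_fF_{j+1}+Q^+(F_j,F_j),\qquad F_{j+1}(0)=f(0).
\end{equation}
The frequency $\nu_f$ is radial and convex, hence radially non-decreasing. The cone of non-negative, radially non-increasing functions is preserved by the heat semigroup and by multiplication by $e^{-\epsilon\nu_f}$. By the Trotter formula, it is preserved by the propagator of $\chi\Delta-\nu_f$. By Lemma~\ref{lem:gain}, it is also preserved by $F\mapsto Q^+(F,F)$. Therefore all the $F_j$ lie in this cone.

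By induction $F_j\le F_{j+1}\le f$. Let $F$ be the limit. The difference $H=f-F\ge0$ vanishes initially and solves $\partial_tH=\chi\Delta H-\nu_fH+Q^+(H,f)+Q^+(F,H)$. Since $F\le f$ and collisions do not increase the energy,
\begin{equation}
 \frac{d}{dt}\|H\|_2\le6\chi\|H\|_0+\iint|v-w|(1+|w|^2)H(v)f(w)\,dv\,dw\le(6\chi+\|f\|_3)\|H\|_2 .
\end{equation}
Hence $H=0$ and $f(t)\in\calP$.

\subsection{Ordering of the solutions}

Extend $\Omega$ to radial functions $H$ of zero mass by
\begin{equation}
 \Omega[H]=\frac13\sup_\varphi\int\varphi H\,dv,
\end{equation}
the supremum being over radial $\varphi$ such that both $\varphi$ and $|v|^2-\varphi$ are radially non-decreasing. Integration by parts gives $\Omega[f-g]=\Omega(f,g)$. This functional is subadditive and bounded by $\|H\|_2$.

We first consider the thermostat. The heat semigroup preserves the set of test functions $\varphi$, so $\Omega[e^{\tau\Delta}H]\le\Omega[H]$. For $g\in\calP$, no translate of a centred ball holds more mass than the ball itself. Thus $e^{\tau\Delta}g$ increases with $\tau$ in the order~\eqref{eq:order}. Its temperature is $T_g+2\tau$, so $\Omega(e^{\tau\Delta}g,e^{\tau'\Delta}g)=2[\tau-\tau']_+$.

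Duhamel's formula gives $f(t+\epsilon)=e^{\tau_f\Delta}[f+\epsilon Q(f,f)]+o(\epsilon)$ in $\|\cdot\|_2$, with $\tau_f=\int_t^{t+\epsilon}\chi_f$, and likewise for $g$. Consequently
\begin{equation}\label{eq:split}
 \Omega(f(t+\epsilon),g(t+\epsilon))\le\Omega\big[f-g+\epsilon Q(f,f)-\epsilon Q(g,g)\big]+2\epsilon[\chi_f-\chi_g]_++o(\epsilon),
\end{equation}
where the right-hand side is evaluated at time $t$.

We now consider the collisions. Put $u=m_g-m_f$, $\bar f=(f+g)/2$ and $\bar\nu=\nu_{\bar f}$. Since $K_c$ is symmetric,
\begin{equation}
 \int_{|v|<c}[Q(g,g)-Q(f,f)]\,dv=\int_0^\infty\bar K_c(r)u'(r)\,dr\equiv\calL u(c),\qquad \bar K_c(r)=\int K_c(r,|w|)\bar f(w)\,dw .
\end{equation}
The only discontinuity of $\bar K_c$ is an upward jump $\bar\nu(c)$ at $r=c$, due to the term $-\ind_c(v)$ in Eq.~\eqref{eq:K}. As $\bar f\in\calP$, Lemma~\ref{lem:flux}(a) shows that $\bar K_c(r)=\bar\nu(c)\ind_{\{r>c\}}-L_c(r)$ with $L_c$ continuous and non-decreasing. Integrating by parts,
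\begin{equation}
 \calL u(c)=-\bar\nu(c)u(c)+\int_0^\infty u\,dL_c .
\end{equation}
The same formula holds for $u_+$. Since $dL_c\ge0$, we obtain
\begin{equation}\label{eq:kato}
 [u+\epsilon\calL u]_+\le u_++\epsilon\calL u_++[\epsilon\bar\nu-1]_+|u| .
\end{equation}
The last term is at most $\epsilon^2\bar\nu^2|u|$, and contributes $O(\epsilon^2)$ to the integral~\eqref{eq:Omega}.

It remains to integrate $\calL u_+$. The quantity $\int_0^\infty2cK_c\,dc$ is the rate at which the pair loses $|v|^2+|w|^2$, namely $\beta\eta\mean{|v-w|^3}$. With $Z=|\cdot|^3*\bar f$, this gives
\begin{equation}
 \int_0^\infty2c\,\calL u_+\,dc=\beta\eta\int_0^\infty Z\,(u_+)'\,dr=-\beta\eta\int_0^\infty Z'u_+\,dr .
\end{equation}
Now $\Delta Z=12\bar\nu\ge12\bar\nu(0)$, so that $Z'(r)\ge4\bar\nu(0)r$. Equations~\eqref{eq:split} and \eqref{eq:kato} then bound the upper right derivative of the continuous function $\Omega(f(t),g(t))$ by
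\begin{equation}
 -2\beta\eta\,\bar\nu(0)\,\Omega(f,g)+2[\chi_f-\chi_g]_+ .
\end{equation}
Since $2\bar\nu(0)=\mean{|v|}_f+\mean{|v|}_g$ and $4\beta\eta=1-\alpha^2$, Gronwall's lemma gives Eq.~\eqref{eq:main}. This proves part (a).

\subsection{Failure of the order below $\alpha_*$}

Let $U_R$ be the uniform VDF on the ball of radius $R$. Fix $c\in(\beta,1)$ and, for small $\epsilon$, take
\begin{equation}
 f(0)=\tfrac12(U_1+U_{\epsilon/2}),\qquad g(0)=\tfrac12(U_1+U_\epsilon).
\end{equation}
Then $f(0)\preceq g(0)$, and $u(c)=0$ at $t=0$. We have $K_c(r,\rho)=0$ for $r,\rho<\epsilon$. On $(0,\epsilon)$, therefore, $\bar K_c$ is a positive multiple of $\calK_{c,1}$, which is strictly increasing by Lemma~\ref{lem:flux}(b). Hence $\partial_tu(c)=\frac12\int\bar K_c\,(U_\epsilon-U_{\epsilon/2})\,dv>0$ at $t=0$. So $m_g(c)>m_f(c)$ for small $t>0$, and the proof of Theorem~\ref{thm:main} is complete. \qed

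\section{Optimal preparation and the Mpemba effect}
\label{sec:preparation}

For $\alpha_*\le\alpha<1$ and constant $\chi>0$, all solutions in $\calP$ tend to the same steady state $F_\chi\in\calP$; see \ref{app:solutions}. This is what we call the non-equilibrium steady state (NESS). By scaling $F_{\mu^3\chi}=D_\mu F_\chi$, so $F_\chi$ increases with $\chi$.

\subsection{One-bang protocols}

\begin{corollary}\label{cor:bang}
Let $\alpha_*\le\alpha<1$, fix an initial state in $\calP$, and admit all protocols with $0\le\chi_{\min}\le\chi(t)\le\chi_{\max}<\infty$. Let $f_{\min}$ and $f_{\max}$ be the solutions for the constant protocols $\chi_{\min}$ and $\chi_{\max}$. Every admissible solution satisfies
\begin{equation}
 f_{\min}(t)\preceq f(t)\preceq f_{\max}(t),\qquad t\ge0 .
\end{equation}
The temperatures reachable at time $t$ form exactly the interval $[T_{f_{\min}(t)},T_{f_{\max}(t)}]$.
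\end{corollary}

\begin{proof}
The bounds are Theorem~\ref{thm:main}(a). By Eqs.~\eqref{eq:TOmega} and \eqref{eq:main}, the temperature at time $t$ depends continuously on a constant $\chi$, so it takes all intermediate values.
\end{proof}

The same two protocols thus extremise the temperature, all higher moments, all tail probabilities and the dissipated power, at every time. They also reach any attainable temperature in the least time. Reaching a whole steady state is a different problem, for which see Ref.~\cite{prados}.

Suppose that a gas is to be cooled by lowering the intensity to $\chi_0$. Any detour with $\chi(t)\ge\chi_0$ leaves it at least as hot as the direct quench, at all times. Preheating therefore never speeds up cooling. In the same way precooling never speeds up heating, in contrast with the systems of Ref.~\cite{galraz}.

\subsection{Aging protocols that produce the Mpemba effect}

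An \emph{aging protocol} is a protocol on $t<0$ that is constant and positive before some time, the gas being until then in the corresponding NESS. The resulting states at $t=0$ form the reachable set $\calR\subset\calP$. Two samples $f,g$ are aged separately and then driven by a common protocol for $t\ge0$. We say that they display the kinetic Mpemba effect if $T_{f(0)}<T_{g(0)}$ and $T_{f(t)}>T_{g(t)}$ for some $t>0$. This covers both the direct and the inverse effect.

\begin{theorem}\label{thm:mpemba}
Let $\alpha_*\le\alpha<1$, and fix any common protocol for $t\ge0$.

(a) For all aging protocols $\chi_f,\chi_g$ and all $t\ge0$,
\begin{equation}\label{eq:depth}
 T_{f(t)}-T_{g(t)}\le2\int_{-\infty}^0e^{-\Gamma(s,t)}\,[\chi_f(s)-\chi_g(s)]_+\,ds .
\end{equation}
The kinetic Mpemba effect can occur only if $\chi_f-\chi_g$ takes both signs. In particular, it never occurs between two NESSs.

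(b) There are two states in $\calR$ that display the kinetic Mpemba effect.
\end{theorem}

\begin{proof}
(a) Apply Eqs.~\eqref{eq:TOmega} and \eqref{eq:main} from an initial time $s\to-\infty$. The first term in Eq.~\eqref{eq:main} disappears, because $\Gamma(s,t)$ grows linearly while the samples are steady. If $\chi_f-\chi_g$ has one sign, Eq.~\eqref{eq:depth} or its counterpart with $f,g$ exchanged shows that $T_f-T_g$ keeps that sign.

(b) We claim that the scale-invariant ratio $W_f/T_f^{3/2}$ is not constant on $\calR$. Suppose that it is. It is then constant on the closure $\overline\calR$ for the family of norms $\|\cdot\|_k$. This closure is invariant under dilations and under the dynamics. It is invariant under $e^{\tau\Delta}$, which is the limit as $\epsilon\to0$ of driving with $\chi=\tau/\epsilon$ for a time $\epsilon$. Letting $\tau\to\infty$ and rescaling, we see that it contains the Maxwellians $M_\theta$ of every temperature $\theta$.

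Start a solution $f$ at $M_1$, with the constant $\chi_0>0$ for which $\dot T_f(0)=0$. Its initial derivative $S=Q(M_1,M_1)+\chi_0\Delta M_1$ has zero mass and zero energy. For each $\tau\ge0$, the temperature of $e^{\tau\Delta}f(t)\in\overline\calR$ has zero time derivative at $t=0$. By our assumption, so does $W$. This means that
\begin{equation}
 \int|v|^3\,(S*M_\theta)\,dv=0\qquad\text{for all }\theta=1+4\tau\ge1 .
\end{equation}
Use $|v|^3=C\int[\cos(k\cdot v)-1+(k\cdot v)^2/2]\,|k|^{-6}dk$. The radial Fourier transform $\hat S$, which is bounded and $O(k^4)$ at the origin, then satisfies $\int_0^\infty\hat S(k)k^{-4}e^{-\theta k^2/2}dk=0$ for all $\theta\ge1$. Uniqueness of the Laplace transform gives $S=0$. But $S\ge[\chi_0(|v|^2-3)-\nu_{M_1}]M_1$, which is positive for large $|v|$. This proves the claim.

Since $\calR$ is invariant under dilations, there are $f_0,g_0\in\calR$ with $T_{f_0}=T_{g_0}$ and $W_{f_0}<W_{g_0}$. By Eq.~\eqref{eq:T}, $T_{f(t)}>T_{g(t)}$ at some small $t>0$. By continuity in the data, this persists when $g_0$ is replaced by the hotter state $D_\mu g_0$, with $\mu>1$ close to one.
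\end{proof}

At $\alpha=1/\sqrt2$, the Sonine equations of Ref.~\cite{source} keep the excess kurtosis equal to zero under every protocol, and so exclude the Mpemba effect. Part (b) shows that this exclusion is an artefact of the closure.

Steady initial states allow a little more to be said. Let $f$ and $g$ start from $F_{\chi_1}$ and $F_{\chi_2}$ and be quenched to $\chi_0$, with $0<\chi_0<\chi_1<\chi_2$. Then $F_{\chi_0}\preceq f(t)\preceq g(t)$. The Wasserstein distance of order $p$ between radial VDFs is the $L^p$ distance between the quantile functions of their speeds. Hence $f(t)$ is always at least as close to $F_{\chi_0}$ as $g(t)$ in all these distances. Moreover, $f(s)\preceq f(0)$ implies $f(t+s)\preceq f(t)$, so the relaxation is monotonic. The analogous statements hold for heating.

\subsection{Bang at $\chi_{\min}=0$}

Let $S_t$ denote the evolution without thermostat. In Ref.~\cite{source}, the HCS bounds the reachable kurtosis. In the full equation it bounds the entire VDF, in the following sense.

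\begin{theorem}\label{thm:hcs}
Let $\alpha_*\le\alpha<1$. There is $G\in\calP$ such that $D_{1/t}G$ solves Eq.~\eqref{eq:BFP} with $\chi=0$ and
\begin{equation}\label{eq:hcs}
 S_tf\preceq D_{1/t}G\qquad\text{for all }f\in\calP,\ t>0 .
\end{equation}
For each $f\in\calP$, the rescaled state $D_tS_tf$ increases with $t$ in the order $\preceq$ and tends to $G$ in every norm $\|\cdot\|_k$. In particular, $t^2T_{S_tf}$ is non-decreasing and tends to $T_G$.
\end{theorem}

The proof combines order and scaling in the manner of B\'enilan and Crandall~\cite{benilan}. The HCS plays the role of the maximal solution of the porous medium equation~\cite{dahlberg}.

\begin{proof}
By scaling $D_tS_tf=S_1D_tf$, which increases with $t$ by Theorem~\ref{thm:main}(a). Its moments are bounded uniformly, by Eq.~\eqref{eq:universal} below. Its mass in small balls can only decrease. Lemma~\ref{lem:limit} therefore gives a limit $G[f]\in\calP$. Passing to the limit in $D_{t(1+s)}S_{t(1+s)}f=D_{1+s}S_s(D_tS_tf)$ yields $S_sG[f]=D_{1/(1+s)}G[f]$. By scaling, $D_{1/t}G[f]$ is a solution for all $t>0$.

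Let $g\in\calP$. By dominated convergence, $\Omega(g,D_tf)\to0$ as $t\to\infty$. Equation~\eqref{eq:main} gives $\Omega(S_1g,S_1D_tf)\to0$, that is, $S_1g\preceq G[f]$. Replacing $g$ by $D_tg$ and letting $t\to\infty$ gives $G[g]\preceq G[f]$. By symmetry, $G[f]=G$ does not depend on $f$. Equation~\eqref{eq:hcs} is a rewriting of $D_tS_tf\preceq G$.
\end{proof}

Thus no aging protocol, however strong, leaves the gas hotter than $T_G/t^2$ at a time $t$ after the thermostat is switched off. The constant is optimal, and the cooling rate obeys $-\dot T/T\le2/t$.

\section{Discussion}
\label{sec:discussion}

We have shown that, for $3-2\sqrt2\le\alpha<1$, the homogeneous three-dimensional granular gas is a monotone system on radially non-increasing VDFs. Every state that the thermostat prepares from a Maxwellian or a NESS lies in this class. The response of the temperature to additional heating is therefore non-negative at all later times, however far the gas is from stationarity. A Mpemba crossing is possible only if the colder sample was, at some moment, driven more strongly than the hotter one. Equation~\eqref{eq:depth} bounds the depth of the crossing by that excess driving, discounted at an explicit rate.

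The results have definite limits. The excess kurtosis is a ratio of moments and is not monotone for $\preceq$, so we have not determined its reachable range. Nor have we determined the size of the largest Mpemba effect: Eq.~\eqref{eq:depth} is an upper bound, and Theorem~\ref{thm:mpemba}(b) is not quantitative. Below $\alpha_*$ the order fails, but we do not know whether the temperatures of two steady states can then cross.

The proof uses the fact that the projection of a random unit vector is uniformly distributed, which is special to three dimensions. The thermostat enters Theorem~\ref{thm:main} only through elementary properties of the heat semigroup. It is natural to ask what happens for hard disks, for velocity-dependent restitution, and for other drivings. A Mpemba effect between steady states that are ordered by $\preceq$ would require a dynamics that violates the comparison principle.

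\appendix

\section{Distribution of the outgoing speed}
\label{app:kernel}

Let a particle of speed $x$ collide with a partner of speed $z$, both with isotropic directions. Their components $p,q$ along $n$ are independent and uniform on $[-x,x]$ and $[-z,z]$. Put $s=q-p$. The particle leaves with normal component $p'=\eta p+\beta q$ and with speed $y$, where
\begin{equation}
 y^2=x^2-p^2+p'^2=x^2+2\beta qs-\gamma s^2 .
\end{equation}
We write the rate of producing the speed $y$ as $y\,\ell(y;x,z)\,dy/(\beta xz)$. That is, for every test function $\varphi$,
\begin{equation}\label{eq:elldef}
 \int_0^\infty\varphi(y)\,y\,\ell(y;x,z)\,dy=\frac\beta2\int_{-x}^xdp\int_{-z}^zdq\,|s|\,\varphi(y).
\end{equation}
At fixed $s$, $y^2$ is linear in $q$ with slope $2\beta s$. Integrate over $q$ and use the symmetry $(s,q)\to(-s,-q)$ to combine the two endpoints. This gives
\begin{equation}\label{eq:ellY}
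 \ell=\int_{-x-z}^{x+z}\sgn(s)\,\ind_{\{Y(s)>y^2\}}\,ds,\qquad
 Y(s)=\begin{cases}(x+\beta s)^2,&s\le z-x,\\ x^2+2\beta zs-\gamma s^2,&s\ge z-x.\end{cases}
\end{equation}
Define
\begin{equation}
 A=\eta x+\beta z,\qquad B=\beta z-\eta x,\qquad \lambda=\sqrt{\beta^2z^2+\gamma(x^2-y^2)},\qquad s_\pm=\frac{\beta z\pm\lambda}{\gamma}.
\end{equation}
Then $Y(z-x)=A^2$, $Y(\pm(x+z))=B^2$, and the second expression for $Y$ equals $y^2$ at $s_\pm$. Evaluating Eq.~\eqref{eq:ellY}, we find five regions:
\begin{equation}\label{eq:table}
 \ell(y;x,z)=\left\{\begin{array}{lll}
 0,& y<-B&\text{(region 0)},\\
 2\min(x,y)/\beta,& y<B&\text{(region I)},\\
 s_+-|x-y|/\beta,\quad& |B|<y<A&\text{(region II)},\\
 2z/(1+\eta),& A<y<x&\text{(region III)},\\
 2\lambda/\gamma\ \text{ or }\ 0,& y>\max(A,x)\quad&\text{(region IV)}.
 \end{array}\right.
\end{equation}
In region IV the first value applies when $\lambda^2>0$ and $\eta z<(1+\eta)x$. The function $\ell$ is absolutely continuous in each variable. For $\eta=0$ it reduces to the classical isotropic hard-sphere kernel; see, e.g., Ref.~\cite{gaspard}.

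In region II we have $\partial_xs_+=x/\lambda$, $\partial_ys_+=-y/\lambda$ and $\partial_zs_+=\beta s_+/\lambda$. The values of $\lambda$ at $y=A$ and $y=|B|$ give
\begin{equation}\label{eq:lambda}
 |\gamma x-\eta\beta z|\le\lambda\le\Lambda\equiv\gamma x+\eta\beta z,\qquad x+z-s_+=\frac{y^2-B^2}{\Lambda+\lambda}\le\frac{y^2}{2\lambda}.
\end{equation}
Write $\delta_x=x\partial_x-1$, so that $\delta_x\ell=x^2\partial_x(\ell/x)$, and similarly for the other variables. In region II,
\begin{equation}\label{eq:dy}
 \delta_y\ell=\sgn(x-y)\frac x\beta-\frac{y^2}{\lambda}-s_+\le\frac{\eta x}{\beta}-z-\frac{y^2}{2\lambda}.
\end{equation}
If moreover $y<x$, then
\begin{align}
 -\delta_x\ell&=\frac y\beta+s_+-\frac{x^2}{\lambda}=\frac y\beta\left(1-\frac{\beta y}{\lambda}\right)+\frac{z}{1+\eta}\left(1+\frac{\beta z}{\lambda}\right)\ge\frac{z}{1+\eta},\label{eq:dx}\\
 \delta_z\ell&=(x-y)\left(\frac1\beta-\frac{x+y}{\lambda}\right).\label{eq:dz}
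\end{align}
The inequality in Eq.~\eqref{eq:dx} holds because $\lambda\ge\beta\max(x,z)$. Indeed, $\lambda\ge\beta z$ since $y<x$, and Eq.~\eqref{eq:lambda} gives $\lambda\ge\beta x$ when $z\le x$.

We also need two integrals of $\ell$. For $y<x$, change variables from $(p,q)$ to $(y,p')$ in Eq.~\eqref{eq:elldef}. This gives
\begin{equation}
 \ell=\frac1\beta\int_{-y}^y\left(1-\frac{p'}{p}\right)\ind_{\{|p'-\eta p|<\beta z\}}\,dp',\qquad p=\sqrt{x^2-y^2+p'^2}.
\end{equation}
For $y>x$ one integrates $1-p/p'$ over $|p|<x$ instead, with $p'=\sqrt{y^2-x^2+p^2}$ and the same indicator. With $m=\min(x,y)$, it follows that
\begin{equation}\label{eq:intz}
 \int_0^Rz\,\ell\,dz=\frac m\beta\left[R^2-\frac{(1+\eta)^2m^2/3+\eta^2[x^2-y^2]_++[y^2-x^2]_+}{\beta^2}\right]\qquad\text{if }R\ge\frac{y+\eta x}{\beta}.
\end{equation}
Next, integrate Eq.~\eqref{eq:elldef} against $x\,dx$. The map $(p,q)\mapsto(p',s)$ has unit Jacobian, and $x\,dx=y\,dy$ at fixed $p,q$. Renaming $p'$ as $\xi$, we get for $X\ge y$
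\begin{equation}\label{eq:intx}
 \int_0^Xx\,\ell\,dx=\beta\int_0^y\Theta\,d\xi,\qquad \Theta=\int|s|\,\ind_{\{|\xi-\beta s|<P\}}\ind_{\{|\xi+\eta s|<z\}}\,ds,\qquad P=\sqrt{X^2-y^2+\xi^2}.
\end{equation}

\section{Radial monotonicity of the gain term}
\label{app:gain}

Here we prove Lemma~\ref{lem:gain}. Take $X\le R$. At $|v|=y$, the function in the lemma is $4\pi/(\beta y)$ times $\int_0^Xdx\int_0^Rdz\,xz\,[\ell(y;x,z)+\ell(y;z,x)]$. With $h(x,z)=\delta_y\ell(y;x,z)$, we must show that
\begin{equation}\label{eq:Sigma}
 \Sigma\equiv\int_0^Xx\,dx\int_0^Rz\,dz\,[h(x,z)+h(z,x)]\le0\qquad\text{for }y\ne X,R.
\end{equation}
By Eqs.~\eqref{eq:table} and \eqref{eq:dy}, $h(x,z)$ can be positive only in region II and for $x>y$. This settles the case $y>R$. For $y<R$ we need two estimates.

\paragraph{Integration over the incoming speed}
For $R>y$ we claim that
\begin{equation}\label{eq:B1}
 \int_0^Rx\,h(x,z)\,dx\le\frac{2\beta}{\eta^2}\int_0^y\xi\min(\xi,z)\,\ind_{\{\xi+\beta z<\eta R\}}\,d\xi,\qquad
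 \int_0^yx\,h(x,z)\,dx\le-\frac{2y^2}{3\beta}\min(y,\eta z).
\end{equation}
By Eq.~\eqref{eq:intx} with $X=R$, the first integral is $\beta\int_0^y\mathcal D\Theta\,d\xi$, where $\mathcal D$ is $y\partial_y$ at fixed $\xi/y$. Thus $\mathcal D\xi=\xi$ and $\mathcal DP=-(y^2-\xi^2)/P$. The variable $s$ in $\Theta$ ranges over
\begin{equation}
 \max\left(\frac{\xi-P}{\beta},-\frac{z+\xi}{\eta}\right)<s<\min\left(\frac{\xi+P}{\beta},\frac{z-\xi}{\eta}\right).
\end{equation}
There are three possibilities.
\begin{enumerate}
\item If $\beta z<\eta P-\xi$, both endpoints are given by the second entries, and $\mathcal D\Theta=2\xi\min(\xi,z)/\eta^2$.
\item If $|\beta z-\eta P|<\xi$, the endpoints are $(\xi-P)/\beta$ and $(z-\xi)/\eta$. The interval shrinks under $\mathcal D$, so $\mathcal D\Theta\le0$.
\item If $\beta z>\eta P+\xi$, then $\Theta=(P^2+\xi^2)/\beta^2$ and $\mathcal D\Theta=(4\xi^2-2y^2)/\beta^2$. This happens on an initial interval $0<\xi<\xi_*$, with $0\le\xi_*\le y$. The integral of $\mathcal D\Theta$ over it is at most $-2y^2\xi_*/(3\beta^2)$.
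\end{enumerate}
The first bound in Eq.~\eqref{eq:B1} follows from $P\le R$. For the second, let $R\downarrow y$, so that $P\to\xi$. The first possibility disappears, and $\xi_*\to\min(y,\beta z/(1+\eta))$. This is at least $\min(y,\eta z)$, by Eq.~\eqref{eq:threshold}.

\paragraph{Integration over the speed of the partner}
We claim that
\begin{equation}\label{eq:B2}
 \int_0^Rz\,h(x,z)\,dz\le0\qquad\text{if }y<x\le R .
\end{equation}
If $R\ge(y+\eta x)/\beta$, this follows from Eq.~\eqref{eq:intz}, because $(1+\eta)^2>3\eta^2$. Otherwise scale to $x=1$ and put $z_0=|y-\eta|/\beta<1$. For $z<z_0$ we have $h\le0$, and the whole interval $z_0<z<R$ lies in region II. Equation~\eqref{eq:dy} gives $h<0$ for $z>1$. For $z_0<z<1$ we have $\lambda\le\beta(1+2\eta)\le9/8$, and so $h\le\eta/\beta-z-4y^2/9$.

The mean of $z$ on $(z_0,1)$ with weight $z$ is $\frac23[1+z_0^2/(1+z_0)]\ge\frac23+\frac13z_0^2$. It therefore suffices to check that
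\begin{equation}
 \frac\eta\beta\le\frac23+\frac{z_0^2}{3}+\frac{4y^2}{9}.
\end{equation}
This is clear if $\eta\le2/5$. If $\eta>2/5$, then $y+\frac35z_0\ge y+\beta z_0\ge\eta>\frac25$. The Cauchy--Schwarz inequality gives $z_0^2/3+4y^2/9\ge(4/25)/(9/4+27/25)>0.048$. On the other hand, $\eta/\beta-2/3\le1/\sqrt2-2/3<0.041$. This proves Eq.~\eqref{eq:B2}.

\paragraph{The case $y<X$}
By Eq.~\eqref{eq:B2} and the second bound in Eq.~\eqref{eq:B1}, the term $h(x,z)$ contributes at most $-\frac{2y^2}{3\beta}\int_0^Rz\min(y,\eta z)\,dz$ to $\Sigma$. For the term $h(z,x)$, use the first bound in Eq.~\eqref{eq:B1}, replace the minimum by $\xi$, and integrate over the speed of the partner. Its contribution is at most
\begin{equation}
 \frac1\beta\int_0^y\xi^2\left[R-\frac\xi\eta\right]_+^2d\xi\le\frac1\beta\int_0^y\xi^2\left[R^2-\frac{\xi^2}{\eta^2}\right]_+d\xi=\frac{2}{3\beta}\int_0^Rz\min(y,\eta z)^3dz .
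\end{equation}
Hence $\Sigma\le0$.

\paragraph{The case $X<y<R$}
We show that the inner integral in Eq.~\eqref{eq:Sigma} is non-positive for each $x<X$. Suppose first that $R\ge(y+\eta x)/\beta$. Equation~\eqref{eq:intz} gives $\int_0^Rz\,h(x,z)\,dz\le-xR^2/\beta$, and Eq.~\eqref{eq:B1} gives $\int_0^Rz\,h(z,x)\,dz\le\beta xR^2$. The sum is negative.

Otherwise $y>\beta z-\eta x$ for all $z<R$, and the integrand itself is non-positive. Indeed $h(x,z)\le0$, since $x<y$. If $h(z,x)>0$, then $z>y>x$ and $y<\eta z+\beta x\le\eta x+\beta z$. Both $(y;x,z)$ and $(y;z,x)$ are then in region II, and Eq.~\eqref{eq:dy} bounds the sum by $(\eta/\beta-1)(x+z)<0$. \qed

\section{Monotonicity of the flux into a ball}
\label{app:flux}

Here we prove Lemma~\ref{lem:flux}. We have $r\rho K_c(r,\rho)=-N(r,\rho)-N(\rho,r)$, where
\begin{equation}
 N(x,z)=\frac12\int_{-x}^xdp\int_{-z}^zdq\,|s|\left(\ind_{\{y>c\}}-\ind_{\{x>c\}}\right).
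\end{equation}
Thus $\beta N=\int_c^\infty y\ell\,dy$ for $x<c$, and $\beta N=-\int_0^cy\ell\,dy$ for $x>c$. We assume Eq.~\eqref{eq:threshold} until the last subsection.

\subsection{Speeds $r<c$}

In this subsection the regions refer to $(c;x,z)$. We have $N(x,0)=0$, and
\begin{equation}\label{eq:Nz}
 \partial_zN=\int_{z-x}^{z+x}|s|\left(\ind_{\{Y(s)>c^2\}}-\ind_{\{x>c\}}\right)ds
\end{equation}
is continuous in $z$. In region II we use $\beta s_+^2/\lambda\ge2s_+-\lambda/\beta=\beta s_++z$.

Let $x<c$. Then $\partial_zN$ is $2xz$ in region I, and $2\beta z\lambda/\gamma^2$ or $0$ in region IV. In region II it is $[s_+^2-(z-x)^2]/2$, with derivative $\beta s_+^2/\lambda-z+x>0$. Regions 0 and III do not occur. Hence
\begin{equation}\label{eq:convexz}
 N(x,\cdot)\ \text{ is convex on }(0,\infty)\text{ if }x<c .
\end{equation}
Let $x>c$ and $z\le x$. Equation~\eqref{eq:Nz} now gives
\begin{equation}\label{eq:Nzz}
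 \partial_z^2N=\begin{cases}0&\text{in regions 0 and I},\\ \beta s_+^2/\lambda-x-z\ge-\eta x&\text{in region II},\\ 2z\left[2/(1+\eta)^2-1\right]&\text{in region III}.\end{cases}
\end{equation}
In region II we used $s_+\ge x$, which follows from Eq.~\eqref{eq:lambda}. The last entry is non-negative by Eq.~\eqref{eq:threshold}.

For the other variable, Eq.~\eqref{eq:ellY} gives, when $x<c$,
\begin{equation}
 \beta\,\partial_xN=\frac{[A^2-c^2]_++[B^2-c^2]_+}{2\beta}+x\int_{z-x}^{z+x}\ind_{\{Y(s)>c^2\}}\,ds .
\end{equation}
This is continuous in $x$. In region IV it equals $2x\lambda/\gamma$ or $0$, and is non-decreasing. Its derivative is $4x+2\eta^2x/\beta$ in region I. In region II its derivative is
\begin{equation}
 \frac{\eta A}{\beta}-z+2x+\frac{z}{1+\eta}+\frac\lambda\gamma+\frac{x^2}{\lambda}\ge\left(\eta-1+\frac1{1+\eta}\right)z+4x\ge4x .
\end{equation}
So $\partial_x^2N\ge(4x/\beta)\ind_{\{A>c\}}$ for $x<c$.

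Now let $V(r)=-r\calK_{c,R}(r)=\int_0^R\rho\,[N(r,\rho)+N(\rho,r)]\,d\rho$. For $r<c$, the above bounds give
\begin{equation}\label{eq:Vpp}
 V''(r)\ge\int_0^R\rho\left[\frac{4r}{\beta}\ind_{\{\rho>\rho_0\}}-\eta\rho\,\ind_{\{\rho_1<\rho<\rho_2\}}\right]d\rho,\qquad \rho_0=\frac{c-\eta r}{\beta},\quad\rho_{1,2}=\frac{c\mp\beta r}{\eta}.
\end{equation}
Since $\rho_0\le\rho_1$, the integrand can be negative only on an interval ending at $\rho_2$. It is therefore enough to consider $R=\rho_2$. Using $\rho_0\le\eta\rho_2/\beta$ and $\eta(\rho_2-\rho_1)=2\beta r$, the integral is then at least
\begin{equation}
 2r\rho_2^2\left[\frac1\beta\left(1-\frac{\eta^2}{\beta^2}\right)-\beta\right]=\frac{2r\rho_2^2\,\eta}{\beta^3}\,(\beta^3+\beta^2+\beta-1).
\end{equation}
This is positive because $\beta\ge2-\sqrt2$. Thus $V$ is convex on $(0,c)$. As $V(0^+)=0$, the function $\calK_{c,R}=-V/r$ is non-increasing there.

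\subsection{Speeds $r>c$}

For $y<r$, put
\begin{equation}
 a(\rho)=\delta_r\ell(y;r,\rho),\qquad b(\rho)=\delta_r\ell(y;\rho,r).
\end{equation}
Equations~\eqref{eq:table} and \eqref{eq:dx} show that $a\le0$, so $N(r,\rho)/r$ is non-decreasing in $r>c$. For $\rho<c$ the same is true of $N(\rho,r)/r$, by Eq.~\eqref{eq:convexz}. This settles the case $R\le c$.

Let $R>c$. The mean relative speed of two particles with speeds $y<r$ is $r+y^2/(3r)$. Separating gain and loss terms, we get
\begin{equation}
 r^2\calK_{c,R}'(r)=\int_0^c\frac y\beta\left[I(R)-\beta y\left(r^2-\frac{y^2}{3}\right)\right]dy,\qquad I(R)=\int_0^R\rho\,(a+b)\,d\rho .
\end{equation}
It suffices to prove
\begin{equation}\label{eq:goal}
 I(R)\le\beta y\left(r^2-\frac{y^2}{3}\right)\qquad\text{for }y<r\text{ and }R\ge y .
\end{equation}

\paragraph{Sign of the integrand}
Let $\rho>y$. Then $b$ can be positive only when $(y;\rho,r)$ is in region II. In that case put $\sigma=\eta(r+\rho)-y$. We have $\Lambda=\gamma\rho+\eta\beta r=\beta(\rho+y+\sigma)$, and Eqs.~\eqref{eq:lambda} and \eqref{eq:dz} give
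\begin{equation}
 b\le\frac{(\rho-y)\,\sigma}{\beta(\rho+y+\sigma)} .
\end{equation}
The inequality $y>\eta\rho-\beta r$ implies both $\sigma\le r$ and $\rho-y\le\Lambda$, so $b\le r$. The inequality $y>\beta r-\eta\rho$ implies $\sigma\le\eta\rho/\beta$, so $b\le\eta\rho/\beta$. By Eq.~\eqref{eq:threshold}, this is at most $\rho/(1+\eta)$.

If $(y;r,\rho)$ is also in region II, Eq.~\eqref{eq:dx} now gives $a+b\le0$. It cannot be in region 0, since $y<\eta r-\beta\rho$ would put $(y;\rho,r)$ in region I. If it is in region I, then $a=-2y/\beta$. With $\rho_\pm=(\beta r\pm y)/\eta$, we conclude that for $\rho>y$
\begin{equation}\label{eq:sign}
 a+b\le\begin{cases}r-2y/\beta&\text{if }\max\big(\rho_-,(y+\eta r)/\beta\big)<\rho<\rho_+,\\ 0&\text{otherwise}.\end{cases}
\end{equation}
Put $y_0=\beta r/(1+\eta)$. If $\rho<y\le y_0$, then $(y;\rho,r)$ is in region I, and again $a+b\le0$.

\paragraph{The case $y<\beta r/2$}
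Here $y<y_0$ and $\rho_->y$. It is enough to bound $I(R)$ for $R$ in the interval appearing in Eq.~\eqref{eq:sign}. For such $R$, Eq.~\eqref{eq:intz} gives $\int_0^R\rho a\,d\rho\le-yR^2/\beta+2y^3/(3\beta^3)$. Moreover $b=-2\min(\rho,y)/\beta$ for $\rho<\rho_-$, and $b\le r$ for $\rho>\rho_-$. Hence
\begin{equation}
 I(R)\le-\frac y\beta(R^2+\rho_-^2)+\frac r2(R^2-\rho_-^2)+\frac{2y^3}{3\beta^3}+\frac{y^3}{3\beta}.
\end{equation}
The right-hand side increases with $R$. At $R=\rho_+$ it equals $(y^3/\beta)[-2/\eta^2+2/(3\beta^2)+1/3]$, which is negative.

\paragraph{The case $y\ge\beta r/2$}
Now Eq.~\eqref{eq:sign} gives $I(R)\le I(y)$. If $y\le y_0$, then $I(y)\le0$. Suppose that $y>y_0$, and scale to $r=1$. Note that $y>\eta$, by Eq.~\eqref{eq:threshold}.

For $\rho<y$, the point $(y;1,\rho)$ lies in region II or III, and we claim that $-a\ge2\rho/(1+\eta)$. Equality holds in region III. In region II, the first expression in Eq.~\eqref{eq:dx} is concave in $y\in[\rho,A]$, because $\lambda$ is concave in $y$ and $\lambda/\gamma-1/\lambda$ is concave and increasing in $\lambda$. At $y=A$ it equals $2\rho/(1+\eta)+1/\beta-1/\lambda$, with $\lambda\ge\beta$. At $y=\rho$, the second expression is at least $2\rho/(1+\eta)$, since $\lambda\ge\beta\rho$ and $1/\beta\ge1/(1+\eta)$. This proves the claim, and
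\begin{equation}
 \int_0^y\rho a\,d\rho\le-\frac{2y^3}{3(1+\eta)} .
\end{equation}

For $b$, use Eq.~\eqref{eq:intx} with $X=y$ and $z=r$. Then $2\Theta=\min(2\xi/\beta,(r-\xi)/\eta)^2$, and the minimum switches at $\xi=y_0$. At $r=1$ this yields
\begin{equation}
 \int_0^y\rho b\,d\rho=-\frac{2y_0^3}{3\beta}+\frac{\beta}{2\eta^2}\int_{y_0}^y(1-\xi^2)\,d\xi=\frac{4\beta}{3(1+\eta)^2}-\frac{\beta J}{2\eta^2},
\end{equation}
where $J=\int_y^1(1-\xi^2)\,d\xi\ge\frac23(1-y)^2$. The right-hand side of Eq.~\eqref{eq:goal} is $\beta(\frac23-J)$. Therefore
\begin{align}
 \frac{3(1+\eta)}{2}\left[I(y)-\beta\left(\tfrac23-J\right)\right]&\le\frac{\beta(1-2\eta-\eta^2)}{1+\eta}-y^3-\frac{\gamma(1-2\eta^2)}{2\eta^2}(1-y)^2\nonumber\\
 &\le\beta^3-y^3-\frac{(1-y)^2}{4\eta^2},
\end{align}
since $\gamma(1-2\eta^2)\ge1/2$ for $\eta\le\sqrt2-1$. The last expression is non-positive if $y\ge\beta$. If $y<\beta$, use $\beta^3-y^3\le3\beta^2(\beta-y)$, $(1-y)^2\ge4\eta(\beta-y)$ and $3\beta^2\eta\le4/9$. This proves Eq.~\eqref{eq:goal}, and part (a) of the lemma.

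\subsection{The case $\alpha<\alpha_*$}

Let $R=1$, $\beta<c<1$, and let $r$ be small. A particle of speed $r$ leaves with speed at most $r+\beta(1+r)<c$, so $N(r,\rho)=0$. A particle of speed $\rho<c$ can be taken above $c$ only if $c^2-\rho^2<\beta r^2/(1+\eta)$, and then $\partial_rN(\rho,r)=O(r^2)$. These speeds contribute $O(r^3)$ to $\calK_{c,1}'$. For $c<\rho<1$, the point $(c;\rho,r)$ is in region III, where the identity in Eq.~\eqref{eq:Nzz} holds for every $\alpha$. Hence
\begin{equation}
 \calK_{c,1}'(r)=\frac{1-c^2}{3}\left[1-\frac{2}{(1+\eta)^2}\right]r+O(r^3).
\end{equation}
This is positive for small $r$ when $(1+\eta)^2>2$, which proves part (b). \qed

\section{Solutions and steady states}
\label{app:solutions}

Solutions are understood in Duhamel's form with respect to the heat semigroup. Their construction follows Refs.~\cite{gpv,mm1}, and we recall why a time-dependent $\chi$ changes nothing. Multiply the collision rate by $\min(1,j/|v-w|)$. The truncated equation has a global non-negative solution, by Picard iteration. Since collisions do not increase the energy, $\frac{d}{dt}\|f\|_2\le6\chi$. For even $k\ge4$, and for two solutions with the same protocol,
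\begin{equation}\label{eq:apriori}
 \frac{d}{dt}\|f\|_k\le C_k(\chi+\|f\|_2)\|f\|_k,\qquad \frac{d}{dt}\|f-g\|_2\le C(\chi+\|f+g\|_3)\|f-g\|_2,
\end{equation}
uniformly in $j$. The first inequality follows by expanding $(2+|v|^2+|w|^2)^{k/2}$. The collisional part of the second is the estimate of Proposition~3.4 of Ref.~\cite{mm1}, and the diffusion adds at most $6\chi\|f-g\|_0$.

Solutions with different truncations obey the second inequality up to a term $O(1/j)$, so they converge as $j\to\infty$. Equation~\eqref{eq:apriori} and interpolation also give uniqueness and continuous dependence on the data. The moment bounds depend on the protocol only through $\int\chi\,dt$.

For bounds uniform in time we use the Povzner inequality, Lemma~3.4 of Ref.~\cite{gpv}: for $k>2$ there are $c_k,C_k>0$ such that
\begin{equation}\label{eq:povzner}
 \int Q(f,f)|v|^kdv\le-c_k\mean{|v|^{k+1}}_f+C_k\mean{|v|}_f\mean{|v|^k}_f .
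\end{equation}
For $\chi=0$, Eq.~\eqref{eq:T} and $W_f\ge(6T_f)^{3/2}$ give $\mean{|v|}\le C/t$. By Jensen's inequality, $\psi=\mean{|v|^k}^{-1/k}$ then obeys $k\dot\psi\ge c_k-C_k'\psi/t$. Integrating, we get
\begin{equation}\label{eq:universal}
 \mean{|v|^k}_{S_tf}\le C_k''\,t^{-k},
\end{equation}
with constants independent of $f$.

\begin{lemma}\label{lem:limit}
Let $f_j\in\calP$ have each moment bounded uniformly in $j$. If $m_{f_j}$ converges pointwise to a function that vanishes at $0^+$, then $f_j$ converges in every norm $\|\cdot\|_k$ to an element of $\calP$.
\end{lemma}

\begin{proof}
The $m_{f_j}$ are concave functions of $c^3$, so their derivatives converge almost everywhere. No mass is lost at the origin or at infinity. Scheff\'e's lemma gives convergence in $L^1$, and interpolation gives the rest.
\end{proof}

Finally, let $\alpha_*\le\alpha<1$, let $\chi>0$ be constant, and let $f(0)\in\calP$. Equations~\eqref{eq:T} and \eqref{eq:povzner} bound all moments uniformly in time. Since $W_f\le8\mean{|v|^2}^{1/2}\mean{|v|^4}^{1/2}$, Eq.~\eqref{eq:T} also bounds $T_f$ from below. The same then holds for $\mean{|v|}\ge\mean{|v|^2}^2/\mean{|v|^3}$.

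By Eq.~\eqref{eq:main}, $\Omega(f(t+s),f(t))+\Omega(f(t),f(t+s))$ tends to zero as $t\to\infty$, uniformly in $s\ge0$. Thus $m_{f(t)}$ converges in $L^1(c\,dc)$, and pointwise by concavity. Duhamel's formula on $[t-1,t]$ gives $m_{f(t)}(c)\le Cc^3+C\int_0^1\min(1,c^3s^{-3/2})\,ds$, which tends to zero with $c$, uniformly in $t\ge1$. Lemma~\ref{lem:limit} provides a limit $F_\chi\in\calP$. It is steady by continuous dependence, and independent of $f(0)$ by Eq.~\eqref{eq:main}.

\end{document}
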